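# Follow the Leader with Ghost Perturbations: Logarithmic Regret for Bounded Densities from a Signed-Weight Likelihood Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with logarithmic loss. An adversary chooses the outcomes, and the learner competes with the best of $K$ probability densities, where $K$ is too large for enumeration. Exponential weights has regret $\ln K$, but it sums over the whole class. We ask whether optimization can replace this summation. Our learner reaches the class only through an oracle that maximizes a weighted log-likelihood, with weights of either sign. We assume that all densities take values in $[a,b]$, with $a>0$, relative to a reference distribution that can be sampled, and we write $\Lambda=b/a$.

We perturb the data by random "ghost" outcomes with weights $\pm1$ and combine two independently perturbed leaders by a geometric mean. The expected regret is $O(\sqrt\Lambda\,\ln K\ln T)$ on every sequence of length $T$. The class need not be convex, and the bound does not depend on the number of possible outcomes. For densities in $[1/B,B]$ the regret is $O(B\ln K\ln T)$, and the algorithm needs no knowledge of $B$, $K$ or $T$.

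The exponent of $\Lambda$ is optimal. For every $\epsilon>0$ there are problems with $\ln K\le T^\epsilon$, $\Lambda\le T^2\operatorname{polylog}T$ and polynomially many outcomes on which every learner that makes polynomially many calls to a worst-case exact oracle has linear regret.

**Keywords:** Online learning, regret bounds, logarithmic loss, universal prediction, Follow the Perturbed Leader, oracle complexity

## 1. Introduction

Our subject is *universal prediction* of individual sequences. In trial $t=1,\dots,T$ the algorithm announces a probability density $q_t$, sees an outcome $z_t$, and loses $-\ln q_t(z_t)$. Its *regret* is its expected total loss minus the total loss of the best member of a class $\mathcal F$ of $K$ densities, which we call experts. Nothing is assumed about the origin of the outcomes. We think of $\mathcal F$ as an exponentially large model that can be fitted to data but cannot be listed.

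The most obvious algorithm is to *Follow the Leader*, which here means predicting with the maximum likelihood expert. Its regret can be linear in $T$ already for two experts. Exponential weights, which for this loss is the Bayes mixture, has regret at most $\ln K$, and the normalized maximum likelihood strategy of Shtarkov (1987) is exactly minimax. However, the first sums over all experts and the second over all continuations of the sequence.

For linear losses, summation can be avoided by following a *perturbed* leader (Kalai and Vempala, 2005; Devroye et al., 2013). Van Erven, Kotłowski and Warmuth (2014) showed that binarized dropout of each expert's loss matches the regret of exponential weights, without tuning. Their perturbation tosses one coin per expert, so it does not lead to a model fitting problem. They asked whether comparable guarantees are available for large structured classes, and for perturbations that act on whole examples. We take up this question for the logarithmic loss, where exponential weights sets a much higher standard than $\sqrt T$.

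Our algorithm adds artificial outcomes, or *ghosts*, to the data, with weights $+1$ and $-1$. It scores a candidate outcome by how much the perturbed maximum likelihood would change if that outcome came next. It does this twice, independently, and normalizes the geometric mean of the two scores. Suppose all densities lie in $[a,b]$ relative to the distribution of the ghosts, and let $\Lambda=b/a$. Then the regret is $O(\sqrt\Lambda\ln K\ln T)$ (Theorem 3.1). In general the oracle has to accept negative weights. Ordinary maximum likelihood is enough when all experts have the same expected loss on a ghost.

Two effects are responsible for the bound. Because of the normalization, the algorithm pays for the instability of the leader on an *average* outcome, even though the actual outcome is adversarial. And the geometric mean earns a bonus whenever the two leaders disagree, which covers nearly all of that instability.

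We also show that $\sqrt\Lambda$ cannot be replaced by a smaller power of $\Lambda$ by any algorithm with polynomially many oracle calls (Theorem 4.1). Since the regret of the Bayes mixture does not depend on $\Lambda$, this factor is a purely computational price.

To our knowledge, logarithmic regret on individual sequences, independent of the alphabet size, was not previously known for oracle algorithms and general classes. For arbitrary losses, an optimization oracle cannot reduce the running time below roughly $\sqrt K$ (Hazan and Koren, 2016). Perturbed leaders for non-convex Lipschitz losses have regret polynomial in the dimension and in $T$ (Agarwal et al., 2019; Suggala and Netrapalli, 2020). On an alphabet of $n$ letters one can ignore the class and pay about $\frac n2\ln T$ (Krichevsky and Trofimov, 1981). Another line of work assumes i.i.d. or smoothed contexts and obtains regret polynomial in $T$ (Block et al., 2022; Haghtalab et al., 2022; Buzaglo and Hazan, 2026; Voitovych et al., 2026).

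The closest work is that of Bhatt et al. (2023). They treat the logarithmic loss with binary labels and smoothed contexts, and obtain regret of order $T^{4/5}$ for VC classes from an oracle with positive weights. They ask whether the logarithmic regret of mixtures can be attained oracle-efficiently. Theorem 5.1 gives a positive answer for bounded densities, i.i.d. contexts that can be sampled, and signed weights.

Several of our ingredients are known. The one-step look-ahead is the last-step minimax, or sequential normalized maximum likelihood, rule (Takimoto and Warmuth, 2000; Roos and Rissanen, 2008; Kotłowski and Grünwald, 2011). Artificial examples appear in Rakhlin et al. (2012) and Block et al. (2022), and a Poisson number of them in Haghtalab et al. (2022) and Bhatt et al. (2023). Cancelling a variance term against the gain from combining two predictors is an idea from statistical aggregation (Audibert, 2007; Liang et al., 2015). Our lower bound follows Hazan and Koren (2016) in letting the oracle disclose the class one stage at a time. Wu (2026) studies the related question of whether oracle calls can imitate the halving algorithm.

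The results suggest several further questions.

1. Are negative weights necessary for logarithmic regret when $\Lambda$ is constant?
2. Can the factor $\ln T$ be removed for finite classes?
3. Does the method extend to experts with memory, such as Markov models?

**Outline** Section 2 defines the algorithm and shows that two simpler versions fail. Section 3 proves the regret bound, Section 4 the lower bound, and Section 5 the result for contexts. Some proof details are in the appendices.

## 2. Ghost Perturbation

**Setting** Let $(\mathcal Z,\mu)$ be a probability space from which the algorithm can sample. The experts $f\in\mathcal F$ are probability densities with respect to $\mu$, and

$$0<a\le f(z)\le b\qquad\text{for all } f\in\mathcal F,\ z\in\mathcal Z. \tag{2.1}$$

Thus $a\le1\le b$. We put $\Lambda=b/a$ and $L_t(f)=\sum_{s\le t}\ln f(z_s)$. The adversary may base $z_t$ on everything that happened before trial $t$, but not on the random choices that the algorithm makes in trial $t$. The regret is

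$$\mathcal R_T=\mathbb E\Big[\max_{f\in\mathcal F}L_T(f)-\sum_{t=1}^T\ln q_t(z_t)\Big].$$

The *oracle* takes outcomes $u_i$ and real weights $w_i$, and returns an expert that maximizes $\sum_iw_i\ln f(u_i)$. The algorithm can evaluate any expert that has been returned. Real weights are also allowed in the oracle model of Block et al. (2022).

**Ghost Perturbations** A *ghost sample of intensity $m$* consists of a Poisson($m$) number of independent draws from $\mu$. Given two independent ghost samples $G^+$ and $G^-$, the perturbed log-likelihood in trial $t$ is

$$S(f)=L_{t-1}(f)+\sum_{u\in G^+}\ln f(u)-\sum_{u\in G^-}\ln f(u), \tag{2.2}$$

and the *score* of an outcome $z$ is

$$r(z)=\exp\Big(\max_f\{S(f)+\ln f(z)\}-\max_fS(f)\Big). \tag{2.3}$$

> **Algorithm 1: Follow the Leader with Ghost Perturbation (GP)**
>
> **Parameter:** ghost rate $\lambda>0$.
>
> For $t=1,\dots,T$:
>
> 1. Draw two fresh independent pairs of ghost samples, all of intensity $m_t=\lambda(t+1)$.
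> 2. Let $r_t$ and $r_t'$ be the scores (2.3) for the two pairs.
> 3. Predict with $q_t=\sqrt{r_tr_t'}/Z_t$, where $Z_t=\int\sqrt{r_tr'_t}\,d\mu$.
> 4. Observe $z_t$.

Let $\hat f$ be the *leader*, that is, the maximizer of $S$. Let $\hat f^{+z}$ and $\hat f^{-z}$ be the leaders after $z$ has been added to $G^+$ or to $G^-$. The scores do not depend on how ties are broken, so in the analysis we break them by a fixed rule. Substituting $\hat f$ into the first maximum in (2.3), and $\hat f^{+z}$ into the second, gives

$$\hat f(z)\le r(z)\le\hat f^{+z}(z). \tag{2.4}$$

After two initial oracle calls, each value of $\sqrt{r_tr'_t}$ costs two more. On an alphabet of $n$ letters, $2n+2$ calls therefore give all of $q_t$. On any space, (2.4) shows that $\sqrt{r_tr_t'}\in[a,b]$. Rejection sampling then draws exactly from $q_t$ with $O(\Lambda)$ expected calls, and $O(\Lambda\epsilon^{-2}\ln(1/\delta))$ calls estimate $Z_t$ to relative error $\epsilon$ with probability $1-\delta$.

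**Simpler Perturbations** One might try to drop out past outcomes in place of adding ghosts, or to use one score in place of two. Neither works.

**Theorem 2.1** *There are two experts on three letters, and a constant outcome sequence, with the following properties.*

1. *If the ghosts in Algorithm 1 are replaced by any random reweighting of the past outcomes, the regret is $T\ln(7/6)$.*
2. *If $\mu$ is uniform, $\lambda$ is fixed and the algorithm predicts with $q_t\propto r_t$, the regret is $\Omega(\sqrt T)$.*

**Proof** The experts assign probabilities $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac16,\frac13)$, and the outcome is always the first letter. The experts agree on that letter, so the regret in each trial is the logarithm of the normalizer. When the experts are tied under $S$, the score is their pointwise maximum and the normalizer is $7/6$. Reweighting always leaves them tied, which proves the first claim.

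With a single score, the normalizer is at least 1 by (2.4). The experts are tied when two independent Poisson($2m_t/3$) variables are equal, which has probability $\Omega(t^{-1/2})$. ■

## 3. Regret Bounded in Terms of the Density Ratio

Our main result is the following.

**Theorem 3.1** *Let $\mathcal F$ consist of $K\ge2$ densities satisfying (2.1). Against every adversary, the GP algorithm with $\lambda=\sqrt{ab}$ has*

$$\mathcal R_T\le400\sqrt\Lambda\,(2+\ln T)\ln K .$$

*If $\int\ln f\,d\mu$ is the same for all $f\in\mathcal F$, then the bound also holds when the negative ghosts are omitted.*

Taking $a=1/B$ and $b=B$ gives $\lambda=1$, so a single algorithm without parameters has regret $O(B\ln K\ln T)$ for every $B$. The condition in the second statement holds, for instance, when the experts are the images of one density under transformations that preserve $\mu$. The oracle is then ordinary maximum likelihood.

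The same algorithm handles infinite classes.

**Theorem 3.2** *Let $\mathcal F$ satisfy (2.1) and be compact in the supremum norm, with covering numbers $N(\gamma)$. Run GP with $\lambda=\sqrt{ab}$. If $\ln N(\gamma)\le d\ln(2+C/\gamma)$ for all $\gamma>0$, with $d\ge1$, then $\mathcal R_T=O(d\ln^2T)$. If $\ln N(\gamma)\le C\gamma^{-p}$ for all $\gamma>0$, with $0<p<2$, then $\mathcal R_T=O(T^{p/(p+2)})$. The constants depend on $a,b,C$ and $p$.*

The second rate matches the classical entropy bound on the minimax regret (Opper and Haussler, 1999; Cesa-Bianchi and Lugosi, 2001). Theorem 3.2 is proved in Appendix A.

We now prove Theorem 3.1. Note that

$$b/\lambda=\lambda/a=\sqrt\Lambda\qquad\text{and}\qquad\lambda\le\sqrt\Lambda .$$

For a fixed history, define the potential

$$\Phi_t(m)=\mathbb E\max_f\Big\{L_t(f)+\sum_{u\in G^+}\ln f(u)-\sum_{u\in G^-}\ln f(u)\Big\},$$

where the expectation is over ghost samples of intensity $m$. Put $m_0=\lambda$.

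**Lemma 3.3** *The regret of the GP algorithm satisfies*

$$\mathcal R_T\le\Phi_0(m_0)+\sum_{t=1}^T\mathbb E\big[\ln Z_t+\Phi_{t-1}(m_t)-\Phi_{t-1}(m_{t-1})\big].$$

**Proof** Given $z_1,\dots,z_t$, both $\ln r_t(z_t)$ and $\ln r'_t(z_t)$ have expectation $\Phi_t(m_t)-\Phi_{t-1}(m_t)$. Hence

$$\mathbb E[-\ln q_t(z_t)]=\mathbb E\big[\ln Z_t+\Phi_{t-1}(m_t)-\Phi_t(m_t)\big].$$

Add and subtract $\Phi_{t-1}(m_{t-1})$, and sum over $t$. The ghost terms have mean zero for each $f$, so $\Phi_T(m_T)\ge\max_fL_T(f)$. ■

The $t$-th summand does not involve $z_t$. From now on we fix $z_1,\dots,z_{t-1}$, and all expectations are over ghosts. Let $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2d\mu\le2$. The *spread* of the leader is

$$\Delta_t=\mathbb E\,h^2(\hat f,\hat f'),$$

where $\hat f$ and $\hat f'$ are independent leaders at intensity $m_t$. The spread may be large, and we will not bound it. It will appear with opposite signs in the two parts of the summand.

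### 3.1. The Effect of One More Outcome

For a ghost sample $G$ of intensity $m$, write $X(g)=\sum_{u\in G}g(u)-m\int g\,d\mu$. Write $X^+$ and $X^-$ for the versions that belong to $G^+$ and $G^-$.

The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{u\in G}\psi(u,G)=m\int\mathbb E\,\psi(z,G+z)\,d\mu(z)$ for bounded measurable $\psi$. For bounded measurable $\varphi:[a,b]\to\mathbb R$ it gives

$$\mathbb E\int\big[\varphi(\hat f^{\pm z}(z))-\varphi(\hat f(z))\big]d\mu(z)=\frac1m\,\mathbb E\,X^\pm(\varphi\circ\hat f). \tag{3.1}$$

So the average effect of a new outcome equals the amount by which the leader overfits its ghosts. We bound this overfitting by comparison with an independent expert.

**Lemma 3.4** *Let $\theta>0$ satisfy $\theta(\sup\varphi-\inf\varphi)\le1$. Let $f$ and $f'$ be random experts, with $f'$ independent of $G$. Then*

$$\mathbb E\,X(\varphi\circ f)\le\frac{\ln K}\theta+\theta m\,\mathbb E\int(\varphi\circ f-\varphi\circ f')^2d\mu .$$

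**Proof** Condition on $f'$, and put $g_e=\varphi\circ e-\varphi\circ f'$ for $e\in\mathcal F$. Since $|\theta g_e|\le1$,

$$\ln\mathbb E\exp(\theta X(g_e))=m\int(\exp(\theta g_e)-1-\theta g_e)\,d\mu\le\theta^2m\int g_e^2\,d\mu .$$

Bounding a maximum of exponentials by their sum, and using Jensen's inequality, we get

$$\mathbb E\max_{e\in\mathcal F}\Big\{\theta X(g_e)-\theta^2m\int g_e^2\,d\mu\Big\}\le\ln K. \tag{3.2}$$

Take $e=f$ and use $\mathbb E\,X(\varphi\circ f')=0$. ■

### 3.2. The Two Costs of a Trial

**The Normalizer**

**Lemma 3.5** $\displaystyle\mathbb E\ln Z_t\le\frac{128\sqrt\Lambda\ln K}{t}-\frac{\Delta_t}8 .$

**Proof** Let $r,r'$ be the two scores and $\hat f,\hat f'$ the corresponding leaders. By (2.4), $\delta=\sqrt r-\sqrt{\hat f}$ is nonnegative and $\delta^2\le r-\hat f$. Define $\delta'$ in the same way. Pointwise,

$$\big(\sqrt{\hat f}-\sqrt{\hat f'}\big)^2\le2\big(\sqrt r-\sqrt{r'}\big)^2+2(\delta-\delta')^2\le2\big(\sqrt r-\sqrt{r'}\big)^2+2(r-\hat f)+2(r'-\hat f').$$

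Therefore

$$\sqrt{rr'}=\frac{r+r'}2-\frac{(\sqrt r-\sqrt{r'})^2}2\le\frac{\hat f+\hat f'}2+(r-\hat f)+(r'-\hat f')-\frac{(\sqrt{\hat f}-\sqrt{\hat f'})^2}4 .$$

Both leaders integrate to 1, so

$$\mathbb E\ln Z_t\le\mathbb EZ_t-1\le2\,\mathbb E\int(r-\hat f)\,d\mu-\frac{\Delta_t}4. \tag{3.3}$$

Now use $r(z)\le\hat f^{+z}(z)$, then (3.1), and then Lemma 3.4 with $\varphi(x)=x$, $f'=\hat f'$ and $\theta=1/(64b)$. Because $(x-y)^2\le4b(\sqrt x-\sqrt y)^2$ on $[a,b]$,

$$\mathbb E\int(r-\hat f)\,d\mu\le\frac{64\,b\ln K}{m_t}+\frac{\Delta_t}{16}.$$

Substitute this into (3.3), and use $b/m_t\le\sqrt\Lambda/t$. ■

**The Additional Ghosts**

**Lemma 3.6** *We have $\Phi_0(m_0)\le257\sqrt\Lambda\ln K$, and for $t\ge1$,*

$$\Phi_{t-1}(m_t)-\Phi_{t-1}(m_{t-1})\le\frac{257\sqrt\Lambda\ln K}t+\frac{\Delta_t}8 .$$

**Proof** Differentiating the Poisson probabilities shows that $\Phi_{t-1}'(m)$ is the expected change in $\max S$ from one more positive ghost, plus the expected change from one more negative ghost. Termwise differentiation is valid because these changes are bounded. Adding $z$ to $G^\pm$ increases $\max S$ by at most $\pm\ln\hat f^{\pm z}(z)$. Writing $\hat f_m$ for the leader at intensity $m$, we get from (3.1) that

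$$\Phi_{t-1}'(m)\le\mathbb E\int\big[\ln\hat f_m^{+z}(z)-\ln\hat f_m^{-z}(z)\big]d\mu(z)=\frac1m\,\mathbb E\big[X^+(\ln\hat f_m)+X^-(-\ln\hat f_m)\big].$$

Let $\theta=1/(128\sqrt\Lambda)$, so that $\theta\ln\Lambda\le1$. On $[a,b]$ we have $(\ln x-\ln y)^2\le\frac4a(\sqrt x-\sqrt y)^2$. For any expert $f'$ independent of the ghosts, two applications of Lemma 3.4 give

$$\mathbb E\big[X^+(\ln\hat f_m)+X^-(-\ln\hat f_m)\big]\le\frac{2\ln K}\theta+\frac{8\theta m}a\,\mathbb E\,h^2(\hat f_m,f'). \tag{3.4}$$

For the empty history and $m=\lambda$, the left side is $\Phi_0(m_0)$ and the right side is at most $256\sqrt\Lambda\ln K+\frac18$. This proves the first claim.

For the second claim, let $m\in[\lambda t,\lambda(t+1)]$ and let $f'$ be an independent leader at intensity $m_t$. Let $P$ and $Q$ be the laws of $(G^+,G^-)$ at intensities $m$ and $m_t$. They differ only in the two Poisson counts, so

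$$\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=2\Big(1-e^{-(\sqrt{m_t}-\sqrt m)^2}\Big)\le\frac\lambda{2t}.$$

Since $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$ and $h^2\le2$, it follows that $\mathbb E\,h^2(\hat f_m,f')\le2\Delta_t+2\lambda/t$. We integrate $\Phi'_{t-1}$ over an interval of length $\lambda$ and obtain

$$\Phi_{t-1}(m_t)-\Phi_{t-1}(m_{t-1})\le\frac{2\ln K}{\theta t}+16\,\theta\sqrt\Lambda\Big(\Delta_t+\frac\lambda t\Big)=\frac{256\sqrt\Lambda\ln K}t+\frac{\Delta_t}8+\frac\lambda{8t}.$$

Finally, $\lambda/8\le\sqrt\Lambda\ln K$. ■

**The Two Costs Together** When Lemmas 3.5 and 3.6 are inserted into Lemma 3.3, the spreads cancel:

$$\mathcal R_T\le\sqrt\Lambda\ln K\Big(257+385\sum_{t=1}^T\frac1t\Big)\le400\sqrt\Lambda\,(2+\ln T)\ln K .$$

Suppose now that $\int\ln f\,d\mu$ does not depend on $f$, and that the negative ghosts are omitted. In the analysis, replace the sum over $G^-$ in $S$ and in $\Phi$ by its mean $m\int\ln f\,d\mu$. This is a constant, so it has no effect on the scores. Lemmas 3.3 and 3.5 are unchanged. In Lemma 3.6 we now have

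$$\Phi'_{t-1}(m)\le\mathbb E\int\big[\ln\hat f_m^{+z}(z)-\ln\hat f_m(z)\big]d\mu(z)=\frac1m\,\mathbb E\,X^+(\ln\hat f_m),$$

and the rest of its proof applies with the terms in $X^-$ deleted. This completes the proof of Theorem 3.1.

## 4. The Square Root of the Density Ratio Is Necessary

In this section the alphabet is finite. The algorithm knows $\mu,a,b$ and $T$, and has unlimited computing power. It learns about $\mathcal F$ only from the oracle, which accepts any real weight vector and returns the complete probability table of a maximizer.

**Theorem 4.1** *Fix an integer $H\ge3$, let $k$ be a sufficiently large integer, and let $T=k^H$. There are an alphabet of at most $T^5$ letters, a distribution $\mu$, and bounds $a,b$ with $\Lambda\le T^2(\ln T)^{4H}$, such that the following holds. For every randomized algorithm that makes at most $e^k$ oracle calls, there are a class satisfying (2.1) with $\ln K\le k^4$, an exact oracle for it with a suitable tie-breaking rule, and a fixed outcome sequence, for which $\mathcal R_T\ge T$.*

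In particular, polynomially many calls cannot guarantee regret $O(\Lambda^c(\ln K\ln T)^C)$ for any $c<1/2$ and any $C$. To see this, choose $H$ with $2c+4C/H<1$.

The class will have levels $1,\dots,T+1$. The last level predicts every outcome well, but during trial $j$ no query will find an expert above level $j$. In this section and in Appendix B, asymptotic notation refers to $k\to\infty$ with $H$ fixed.

### 4.1. The Hard Class

Set

$$M=k^2\lceil\ln k\rceil^4,\quad s=kM,\quad\beta=10s,\quad d=15(H+1)\beta,\quad n_0=300\,Td,\quad n=M^Hn_0,$$

and let $B=n/(Td)=300M^H$. The alphabet consists of $n$ *cells* and two *spare letters*. The distribution $\mu$ gives mass $1/(2n)$ to each cell and $1/4$ to each spare letter. All random choices below are uniform, and independent given the sets from which they are drawn.

**Regions** Take the complete $k$-ary tree of depth $H$, with leaves $1,\dots,T$ from left to right. The region of the root is the set of all cells. The $k$ children of a node receive disjoint random subsets of its region, each containing a fraction $1/M$ of it. We write $R_v$ for the region of node $v$. For each leaf $j$, draw a *target set* $D_j\subset R_j$ of size $d$ and an outcome $z_j\in D_j$. Also draw a sign vector $c^*\in\{-1,1\}^n$.

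**Pieces** Suppose $v$ is the $i$-th child of its parent. Let $U_v$ be the region of the parent minus the regions of its first $i$ children, and give $U_v$ the *rate* $2s-iM$. Give each leaf region $R_j$ the rate $s$. We call these sets *pieces*. All rates lie in $[s,2s]$. A piece $U$ of rate $\sigma$ receives a *code*, which consists of $\lceil e^{\sigma+M/4}\rceil$ random vectors in $\{-1,1\}^U$.

The pieces *of leaf $j$* are $R_j$ and the $H$ sets $U_v$ for $v$ on the path to $j$. They are disjoint. The remaining cells form the set $P_j$, which is the union of the regions of the left siblings along the path. We let $P_{T+1}$ be the set of all cells, and level $T+1$ has no pieces.

**Experts** A *configuration of level $j$* is a sign vector $c$ together with a set $J$ of *boosted* cells, such that:

- on $P_j$, we have $c=c^*$ and $J\cap P_j=D_1\cup\dots\cup D_{j-1}$;
- on each piece $U$ of leaf $j$, the vector $c$ is a codeword and $|J\cap U|\le\beta$.

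Put $g(x)=c_x+\mathbf 1\{x\in J\}\ln B$, and give cell $x$ the probability $e^{g(x)}/(12n)$. Since $|J|\le Td$, the cells have total probability at most $2e/12$. The remaining probability $\rho\in[\frac12,1]$ is divided between the spare letters in one of three ways:

$$(\rho/2,\rho/2),\qquad(\rho-\eta,\eta),\qquad(\eta,\rho-\eta),\qquad\text{where }\eta=\frac1{100\rho^2}. \tag{4.1}$$

The class $\mathcal F$ contains all distributions obtained in this way. The oracle returns a maximizer of the lowest possible level, and breaks further ties by a fixed order on probability tables.

The densities satisfy (2.1) with $a=1/25$ and $b=B$. For large $k$ we have $\Lambda=7500M^H\le T^2(\ln T)^{4H}$, $n+2\le T^5$ and $\ln K=O(s\ln k)\le k^4$.

### 4.2. Regret on the Hard Class

We need three lemmas, which are proved in Appendix B. The first two show that the spare letters never favor a later level.

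**Lemma 4.2** *For any real $w_1,w_2$, the maximum of $w_1\ln p_1+w_2\ln p_2$ over the pairs in (4.1) is nondecreasing in $\rho\in[\frac12,1]$.*

**Lemma 4.3** *With probability at least $1-e^{-k}$, every configuration has a larger $\rho$ than every configuration of a later level.*

The third lemma deals with the cells. Let $\mathcal G_j$ be the $\sigma$-field generated by the regions on the paths to leaves $1,\dots,j$, the codes of the pieces of these leaves, the restriction of $c^*$ to $P_j$, and the pairs $(D_i,z_i)$ for $i<j$. It determines all experts of level at most $j$. For a piece $U$ and weights $w$, let $\operatorname{val}_U(w)$ be the largest value of $\sum_{x\in U}w_xg(x)$ that can be obtained from a codeword of $U$ and at most $\beta$ boosted cells.

**Lemma 4.4** *There is a property of a piece and its code, called being* rich *for $w$, such that the following hold.*

1. *For fixed $w$, a given piece fails to be rich with probability at most $\exp(-e^{M/5})$.*
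2. *Let $w$ be $\mathcal G_j$-measurable and let $U$ be a piece of leaf $j$. Outside an event of probability $O(ke^{-3k})$, if $U$ is rich for $w$ then $\sum_{x\in U}w_xg(x)\le\operatorname{val}_U(w)$ for all configurations of level greater than $j$.*

**Proof of Theorem 4.1** By averaging, it suffices to bound the expected regret of a deterministic algorithm on the random instance. We measure losses with probabilities in place of densities, which leaves the regret unchanged.

Consider an *ideal game*, in which the oracle searches only levels $1,\dots,j$ during trial $j$. All queries in that trial, and the prediction $q_j$, are then $\mathcal G_j$-measurable. Given $\mathcal G_j$, the outcome $z_j$ is uniform on the $n_0$ cells of $R_j$. Hence $\prod_jn_0q_j(z_j)$ has expectation at most 1. By Markov's inequality, the algorithm loses at least $T\ln n_0-k$ with probability at least $1-e^{-k}$. An expert of level $T+1$ loses at most $T\ln(12eTd)$. The difference is at least $T\ln(25/e)-k\ge2T$.

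We next show that the real game agrees with the ideal game with high probability. Every oracle answer belongs to a fixed list of at most $3\cdot4^n$ tables. Over all instances, the algorithm can therefore ask at most $\exp(O(ne^k))$ different queries. By Lemma 4.4(1), with probability at least $1-e^{-k}$ every piece is rich for every one of them. By a union bound over trials, queries and pieces, the conclusion of Lemma 4.4(2) holds throughout the ideal game with probability at least $1-e^{-k}$. Assume these two events and the event of Lemma 4.3.

Take a query in trial $j$. A configuration of level $j$ can attain $\operatorname{val}_U(w)$ on all of its pieces at once, and it agrees with every later configuration on $P_j$. On the cells, it is thus at least as good as every later configuration. By Lemmas 4.2 and 4.3, its best division in (4.1) is also at least as good on the spare letters. So the real oracle returns the same answer as the ideal one, and by induction the two games coincide.

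The real regret is therefore at least $2T$ with probability at least $1-4e^{-k}$. It is always at least $-T\ln(12eTd)=-O(T\ln k)$. Its expectation is at least $T$ for large $k$. ■

## 5. Logarithmic Regret with IID Contexts

Suppose that in each trial the algorithm first sees a context $x_t$, drawn from a distribution $\pi$ independently of the past, and then predicts a label $y_t$. The adversary chooses $y_t$ knowing $x_t$ and the past. The experts are conditional densities $f(y\mid x)$ with respect to a probability distribution $\nu$ on labels.

**Theorem 5.1** *Suppose that the $K\ge2$ experts satisfy $a\le f(y\mid x)\le b$, and that the algorithm can sample from $\pi$ and $\nu$. Run GP on pairs $(x,y)$ with $\mu=\pi\otimes\nu$ and $\lambda=\sqrt{ab}$, and predict with $q_t(y\mid x_t)$. Then the regret for the conditional logarithmic loss is at most $400\sqrt\Lambda(2+\ln T)\ln K$. With $Y$ possible labels, this takes $2Y+2$ calls per trial to the signed-weight oracle.*

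**Proof** Each expert is also a density with respect to $\mu$, with the same loss. The conditional loss of the algorithm is its joint loss plus $\ln\bar q_t(x_t)$, where $\bar q_t(x)=\int q_t(x,y)\,d\nu(y)$. The context $x_t$ is independent of $q_t$, so $\mathbb E\ln\bar q_t(x_t)\le\ln\mathbb E\,\bar q_t(x_t)=0$. Now apply Theorem 3.1. The normalizer $Z_t$ cancels from $q_t(y\mid x_t)$, so only the scores of the pairs $(x_t,y)$ are needed. ■

## Appendix A. Proof Details for Section 3

### A.1. Proof of Theorem 3.2

By compactness all maxima are attained, and we fix a measurable rule for choosing maximizers. Finiteness of $\mathcal F$ was used only in (3.2), with $\varphi(x)=x$ or $\varphi(x)=\pm\ln x$. These functions are Lipschitz on $[a,b]$, say with constant $\ell$.

Take a $\gamma$-net of $\mathcal F$, and let $\bar e$ be the net point nearest to $e$. Since $\int g_e^2\,d\mu\ge\frac12\int g_{\bar e}^2\,d\mu-\ell^2\gamma^2$, the expression maximized in (3.2) is at most

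$$2\Big\{\frac\theta2X(g_{\bar e})-\frac{\theta^2}4m\int g_{\bar e}^2\,d\mu\Big\}+\theta^2m\ell^2\gamma^2+\theta X(g_e-g_{\bar e}).$$

By (3.2) for the net, the first term has expected maximum at most $2\ln N(\gamma)$.

For the last term, Jensen's inequality lets us replace the mean in $X$ by a sum over an independent ghost sample. The result is a Rademacher sum over a Poisson($2m$) number of points. Given the points, Dudley's chaining bound applies, starting at scale $\gamma$. The expected maximum is therefore $O\big(\sqrt m\int_0^\gamma\sqrt{\ln N(\delta)}\,d\delta\big)$.

So Lemma 3.4 holds with $\ln K$ replaced by a constant multiple of

$$\Gamma(m)=1+\inf_{\gamma>0}\Big\{\ln N(\gamma)+m\gamma^2+\sqrt m\int_0^\gamma\sqrt{\ln N(\delta)}\,d\delta\Big\}.$$

This function is nondecreasing, and the proof of Theorem 3.1 gives $\mathcal R_T=O\big(\sum_{t\le T}\Gamma(m_t)/t\big)$. In the first case of the theorem, $\gamma=m^{-1/2}$ gives $\Gamma(m)=O(d\ln(2+m))$. In the second, $\gamma=m^{-1/(p+2)}$ gives $\Gamma(m)=O(1+m^{p/(p+2)})$. Summing over $t$ proves both bounds. ■

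## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4.2

The maximum is a Lipschitz function of $\ln\rho$, and almost everywhere its derivative is that of a maximizing pair. We check that this derivative is nonnegative. Put

$$\alpha_1=\ln\frac{2(\rho-\eta)}\rho\in(0,\ln2),\qquad\alpha_2=\ln\frac\rho{2\eta}\ge\ln6.25>2\alpha_1 .$$

The values of the second and third pairs exceed that of the first by $w_1\alpha_1-w_2\alpha_2$ and $w_2\alpha_1-w_1\alpha_2$.

If the first pair is maximal, both quantities are nonpositive. Adding them gives $w_1+w_2\ge0$, and $w_1+w_2$ is the derivative.

If the second pair is maximal, then $w_1\ge w_2$ and $w_1\alpha_1\ge w_2\alpha_2$. The derivative is $\xi w_1-2w_2$, where $\xi=(\rho+2\eta)/(\rho-\eta)\in[1,2]$. If $w_2\ge0$, then $\xi w_1\ge w_1\ge2w_2$. If $w_2<0$, then $\xi w_1\ge\xi w_2\ge2w_2$. The third pair is symmetric to the second. ■

### B.2. Proof of Lemma 4.3

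The total probability of the cells, multiplied by $12n$, is

$$n\cosh1+\sinh1\sum_xc_x+(B-1)\sum_{x\in J}e^{c_x}.$$

A sign vector is specified by a level and one codeword index for each piece. There are $e^{O(s)}$ such choices, and each gives a uniformly distributed vector. By Hoeffding's inequality, with probability at least $1-e^{-k}$ all of them satisfy

$$\Big|\sum_xc_x\Big|=O(\sqrt{ns})=O(d\sqrt{BT})=o(Bd).$$

Compare a configuration of level $j$ with a later one. Both boost $D_1,\dots,D_{j-1}$, with the same signs. The first boosts at most $(H+1)\beta=d/15$ further cells, while the second boosts all of $D_j$. The last term is therefore larger for the later configuration by at least $(B-1)d\,(1/e-e/15)=\Omega(Bd)$. ■

### B.3. Proof of Lemma 4.4

Let $U$ have rate $\sigma$. Sums without a range are over $x\in U$.

**Small Support** Suppose that $w$ has at most $\sigma/\ln2$ nonzero entries on $U$. Call $U$ rich if some codeword agrees with their signs. Each codeword does so with probability at least $e^{-\sigma}$, which proves (1). Since $\sigma/\ln2\le\beta$, all cells of positive weight can be boosted. For a rich piece, $\operatorname{val}_U(w)$ is thus the maximum over all signs and all boosted sets, which proves (2).

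**Large Support: the Current Code** Let $\kappa(y)=y\tanh y-\ln\cosh y$. This function is even, has derivative $y/\cosh^2y$, and increases from $0$ to $\ln2$ on $[0,\infty)$. It follows that

$$\kappa(y)\ge\frac{y^2}{2\cosh^2y}\qquad\text{and}\qquad\kappa(y)\ge\frac{\min(y^2,1)}5 .$$

If $w$ has more than $\sigma/\ln2$ nonzero entries on $U$, it has a unique positive multiple $u$ with $\sum\kappa(u_x)=\sigma$. Then

$$\sum\min(u_x^2,1)\le5\sigma\le\beta. \tag{B.1}$$

For $V\subseteq U$, put $\Psi(V)=\sum_{x\in V}\ln\cosh u_x$. Let $Y(c)=\sum u_xc_x-\Psi(U)$, and call $U$ rich if some codeword has $Y(c)\ge\sigma-4\sqrt s$.

Consider the distribution with density $e^{Y}$ relative to uniform signs. Under it the signs are independent with means $\tanh u_x$. So $Y$ has mean $\sigma$ and variance $\sum u_x^2/\cosh^2u_x\le4s$. By Chebyshev's inequality, $|Y-\sigma|\le4\sqrt s$ with probability at least $3/4$. Under uniform signs this event has probability at least $\frac34e^{-\sigma-4\sqrt s}$. The code has at least $e^{\sigma+M/4}$ words and $\sqrt s=o(M)$, which proves (1).

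Let $W$ be the largest sum of $u_x$ over a set of at most $\beta$ cells of $U$. A rich piece has

$$\operatorname{val}_U(u)\ge\Psi(U)+\sigma-4\sqrt s+W\ln B. \tag{B.2}$$

**Large Support: Later Levels** Condition on $\mathcal G_j$, which fixes $U$ and $u$. For a level $j'>j$ there are three possibilities.

- (a) $U$ is also a piece of $j'$. Then (2) holds by the definition of $\operatorname{val}_U$.
- (b) $U\subseteq P_{j'}$.
- (c) $U=U_v$, and the path to $j'$ passes through a right sibling $v'$ of $v$.

Let $D=U\cap\bigcup_iD_i$. We first treat case (c) for a fixed $v'$, and write $R=R_{v'}$. Each of the following estimates fails with conditional probability $O(e^{-3k})$.

*Hidden sets.* Conditionally, each of $R$ and $D$ is a uniformly random subset of $U$ of fixed size. We have $|R|\le2|U|/M$. If the parent of $v$ has height $i$, then $|D|\le k^id$ and $|U|\ge M^in_0/2$, so $|D|/\sqrt{|U|}\le d\sqrt{2/n_0}$.

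A sum of numbers in $[0,1]$ over such a subset exceeds twice its mean plus $3k$ with probability at most $e^{-3k}$. This is the Chernoff bound, which remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). With (B.1) and the Cauchy–Schwarz inequality we get

$$\sum_{x\in R}\min(u_x^2,1)\le\frac{4\beta}M+3k=43k, \tag{B.3}$$

$$\sum_{x\in D}\min(|u_x|,1)\le2|D|\sqrt{\frac\beta{|U|}}+3k=O\Big(\frac s{\sqrt T}+k\Big)=O\Big(\frac M{\sqrt k}\Big). \tag{B.4}$$

The last step uses $H\ge3$.

*Signs.* Condition also on all regions. On $U\setminus R$, the signs come from $c^*$ and from one codeword of $U_{v'}$, whose rate is at most $\sigma-M$. This gives at most $2e^{\sigma-3M/4}$ vectors, each uniformly distributed. By Markov's inequality for $\exp\big(\sum_{x\in U\setminus R}u_xc_x\big)$ and a union bound, all of them satisfy

$$\sum_{x\in U\setminus R}u_xc_x\le\Psi(U\setminus R)+\sigma-\frac{3M}4+3k .$$

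On $R$, the levels below $v'$ produce $e^{O(s)}$ sign vectors, again each uniform. By (B.3), at most $43k$ cells of $R$ have $|u_x|>1$, and each contributes at most $|u_x|\le\ln\cosh u_x+\ln2$. The other cells have $\sum u_x^2\le43k$. By Hoeffding's inequality and a union bound, they contribute $O(\sqrt{sk})$ for every one of the vectors. Altogether,

$$\sum u_xc_x\le\Psi(U)+\sigma-\frac{3M}4+O(\sqrt{sk}). \tag{B.5}$$

*Boosted cells.* The set $J\cap U$ is contained in $D\cup J_1\cup J_2$, where $J_1\subseteq R$, $|J_1|\le H\beta$ and $|J_2|\le\beta$. Let $\tau$ be the $(\beta+1)$-th largest of the numbers $(u_x)_+$. Then $\tau\le1$ by (B.1), and $W=\beta\tau+\sum(u_x-\tau)_+$. Using $u_x\le\min(|u_x|,\tau)+(u_x-\tau)_+$, we find

$$\sum_{x\in J\cap U}u_x\le W+\sum_{x\in D\cup J_1}\min(|u_x|,1)\le W+O\Big(\frac M{\sqrt k}+\sqrt{sk}\Big). \tag{B.6}$$

The last step uses (B.4) for $D$, and (B.3) with the Cauchy–Schwarz inequality for $J_1$.

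Now $\sqrt{sk}=M/\lceil\ln k\rceil^2$ and $\ln B=O(\ln k)$. So (B.5) and (B.6) give

$$\sum u_xg(x)\le\Psi(U)+\sigma-\frac{3M}4+W\ln B+o(M),$$

which is smaller than the right side of (B.2) for large $k$.

In case (b), the signs on $U$ are those of $c^*$ and $J\cap U=D$. The same argument applies with $R$, $J_1$ and $J_2$ empty. If $U=R_j$, then $|D|=d$ and $|U|=n_0$, so (B.4) still holds. A union bound over case (b) and the fewer than $k$ siblings $v'$ proves (2). ■
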